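\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\SLS}{\mathrm{SLS}}

\begin{document}
\title{Simplex Subdivisions and Decision of Indefinite Forms\\ without Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\small {\bf Abstract}
Hou and Xu proved that the successive substitutions of a convergent self-similar subdivision of the simplex $\T_n$ find a counter-example for every indefinite form. This paper removes the convergence hypothesis. For an arbitrary normalized substitution set $L$, a form is shown to be negatively terminating if and only if it takes a negative value on an explicit polytope $\Pi_L$, which depends only on the zero patterns of the matrices. In particular, $L$ refutes every indefinite form exactly when it is primitive, and this can be tested in polynomial time. For the weighted difference substitutions, the worst-case number of steps is shown to be of exact order $\log(n\kappa)$, where $\kappa$ is a condition number of the form. This improves the bound of Hou and Shao by a factor of order $n$. Finally, for rational substitution sets in $17$ variables that need not be normalized, it is undecidable whether every indefinite form is refuted.}

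\section{Introduction}

Many inequalities in control and optimization ask whether a form is nonnegative on $\R_+^n$. A classical way to answer is to transform the form until the signs of its coefficients settle the question, as in P\'olya's theorem \cite{HLP,PR}. Yang \cite{Yang} proposed successive difference substitution for this purpose. Yao \cite{Yao} proved that its weighted version certifies every positive definite form and refutes every indefinite one, and raised the problem of bounding the number of steps. For the reach and the limits of such certificates, see also \cite{ADHS,Sloth}.

Hou and Xu \cite{HX} replaced the weighted differences by the substitution set $L$ of any self-similar subdivision of the simplex. Their Theorem 5.1 states that every indefinite form is refuted, provided that the diameters of all subsimplexes tend to zero. For the weighted differences, Hou and Shao \cite{HS} bounded the number of steps by using the factor $(n-1)/n$ by which the diameters shrink. These arguments all make every subsimplex small. A counter-example, however, needs only one suitable subsimplex.

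This paper exploits that difference and obtains three results.
\begin{enumerate}
\item For every normalized $L$, convergent or not, we determine exactly which forms are refuted, and bound the number of steps (Theorem \ref{main}). All indefinite forms are refuted if and only if $L$ is primitive (Corollary \ref{complete}). One new vertex in the interior of the simplex is already enough.
\item For the weighted differences, $10\lceil\log_2(4n\kappa)\rceil$ steps suffice, where $\kappa$ is defined in (\ref{kappa}), and this is sharp up to an absolute constant factor (Theorem \ref{steps}). The estimate of the diameters gives only $O(n\log\kappa)$.
\item If the matrices need not be normalized, no algorithmic criterion exists, already for rational sets with $n=17$ (Theorem \ref{undec}).
\end{enumerate}

The partitions used in the first result come from Protasov and Voynov \cite{PV}, who used them to decide whether a family of nonnegative matrices has a positive product. The collapse of a simplex under random stochastic matrices is also a known phenomenon, see for instance \cite{CL}. What we need in addition is the location of the small subsimplexes. In connection with the second result, Tinarrage \cite{Tin} has a covering bound for one barycentric refinement, whereas we treat many refinements. The third result adapts the method of Blondel and Tsitsiklis \cite{BT} to invertible matrices which subdivide the orthant.

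Section 2 introduces the invariant partition of a substitution set and proves a contraction in the mean. Section 3 fixes the notions of termination. The three results are proved in Sections 4, 5 and 6, and Section 7 gives examples.

\section{Simplex subdivisions and their invariant partitions}

Throughout, $n\ge2$ and vectors are columns. We write $e_1,\dots,e_n$ for the unit vectors, $\one$ for the vector of ones, $b=\one/n$, and
$$\T_n=\{X\in\R_+^n : x_1+\cdots+x_n=1\}.$$
Distances are taken in the norm $\|\cdot\|_1$ unless stated otherwise. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$.

\subsection{Substitution sets}

\begin{definition}
A \emph{substitution set} is a finite set $L$ of at least two invertible nonnegative $n\times n$ matrices whose cones $A\R_+^n$ cover $\R_+^n$ and have pairwise disjoint interiors. It is \emph{normalized} if every column of every $A\in L$ has sum $1$. The set of products of $m$ members of $L$ is denoted by $L^m$, with $L^0=\{I\}$.
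\end{definition}

Different sequences of $m$ factors give cones with disjoint interiors, so $L^m$ is again a substitution set for $m\ge1$. In the rest of this section $L$ is normalized. Its members then do not increase $\|\cdot\|_1$. The subsimplexes $A\T_n$, $A\in L^m$, form the $m$-th self-similar subdivision of $\T_n$, and $L$ is \emph{convergent} if their largest diameter tends to $0$. The subsimplex $A\T_n$ has the columns of $A$ as vertices, centroid $Ab$, and relative volume $p(A)=|\det A|$. Hence
\begin{equation}\label{centroid}
\sum_{A\in L^m}p(A)=1,\qquad \sum_{A\in L^m}p(A)Ab=b.
\end{equation}

\subsection{The invariant partition}

\begin{definition}
An equivalence relation $\sim$ on $\{1,\dots,n\}$ is \emph{invariant} if, for all $A=[a_{ij}]\in L$,
\begin{equation}\label{rule}
j\sim j',\quad a_{ij}>0,\quad a_{i'j'}>0\quad\Longrightarrow\quad i\sim i'.
\end{equation}
The classes of the smallest invariant relation are the \emph{blocks} of $L$. If there is only one block, $L$ is \emph{primitive}.
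\end{definition}

The smallest relation exists, because the relation with one class is invariant and intersections of invariant relations are invariant.

Let $A\in L^m$. By (\ref{rule}), the columns of $A$ indexed by a block $B$ are supported in a single block $A(B)$. Since $A$ has no zero row, $B\mapsto A(B)$ is onto, and so it permutes the blocks. Independence of the columns gives $|B|\le|A(B)|$, and summing over $B$ forces equality. With $\mu_B(X)=\sum_{i\in B}x_i$, we thus have
\begin{equation}\label{mass}
|A(B)|=|B|,\qquad \mu_{A(B)}(AX)=\mu_B(X)\quad(X\in\R^n).
\end{equation}

\begin{definition}
The \emph{test polytope} of $L$ is
$$\Pi_L=\{X\in\T_n : \mu_B(X)=|B|/n\ \text{for every block }B\}.$$
\end{definition}

Note that $\Pi_L=\T_n$ if $L$ is primitive.

\subsection{Contraction in the mean}

Let $U$ be the space of vectors that are constant on each block, and let $Q$ be the orthogonal projection onto $V=U^\perp$. By (\ref{mass}), $A^{\tr}U\subset U$, where $\tr$ denotes the transpose. Also $V\ne\{0\}$, since otherwise all members of $L$ would be permutation matrices and would have the same cone. Put
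$$\Gamma_s=\sum_{A\in L^s}p(A)AA^{\tr},\qquad
\theta_s=\max\{\ell^{\tr}\Gamma_s\ell : \ell\in V,\ \|\ell\|_2=1\}.$$
The matrix $\Gamma_s$ is positive definite, so $\theta_s>0$.

\begin{lemma}\label{mean}
Let $L$ be normalized. Then $\theta_{n-1}<1$, and for all $s,t\ge1$,
$$\sum_{A\in L^{st}}p(A)\|AQ\|_{\rm F}^2\le(n-1)\theta_s^t.$$
\end{lemma}

\begin{proof}
The matrix $\Gamma_m$ is symmetric and nonnegative, and $\Gamma_m\one=\one$ by (\ref{centroid}). Therefore
\begin{equation}\label{dirichlet}
\ell^{\tr}\Gamma_m\ell=\|\ell\|_2^2-\frac12\sum_{i,i'}(\Gamma_m)_{ii'}(\ell_i-\ell_{i'})^2 .
\end{equation}
The last sum vanishes exactly on the space $U_m$ of vectors that are constant on the support of each column of each member of $L^m$.

The columns occurring in $L^{m+1}$ are the vectors $Av$, where $A\in L$ and $v$ is a column occurring in $L^m$. The support of $Av$ is the union of the supports of $Ae_j$ over $j$ in the support of $v$, and every $j$ is in the support of some $v$. If $\ell$ is constant on the support of $Ae_j$, the constant is $(A^{\tr}\ell)_j$. It follows that
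\begin{equation}\label{rec}
U_{m+1}=\{\ell\in U_1 : A^{\tr}\ell\in U_m\ \text{for all }A\in L\}.
\end{equation}
By induction, $\R^n=U_0\supset U_1\supset\cdots$, and the chain is constant from the first equality onward. All these spaces contain $\one$, so $U_n=U_{n-1}$.

Write $i\approx i'$ if $\ell_i=\ell_{i'}$ for all $\ell\in U_{n-1}$. Suppose that $j\approx j'$, $a_{ij}>0$ and $a_{i'j'}>0$ for some $A\in L$. For $\ell\in U_{n-1}=U_n$, (\ref{rec}) gives
$$\ell_i=(A^{\tr}\ell)_j=(A^{\tr}\ell)_{j'}=\ell_{i'}.$$
So $\approx$ is invariant, and hence $U_{n-1}\subset U$. Now (\ref{dirichlet}) yields $\theta_{n-1}<1$.

For the second assertion, $A^{\tr}U\subset U$ gives $QA^{\tr}=QA^{\tr}Q$. Thus, for every $\ell\in\R^n$,
$$\sum_{A\in L^s}p(A)\|QA^{\tr}\ell\|_2^2\le\sum_{A\in L^s}p(A)\|A^{\tr}Q\ell\|_2^2\le\theta_s\|Q\ell\|_2^2 .$$
Since $p$ is multiplicative, iteration gives $\sum_{A\in L^{st}}p(A)\|QA^{\tr}\ell\|_2^2\le\theta_s^t\|Q\ell\|_2^2$. Sum this over $\ell=e_1,\dots,e_n$ and use $\|Q\|_{\rm F}^2=\dim V\le n-1$.
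\end{proof}

\section{Negative termination of the successive substitution sets}

We use the terminology of \cite{Yao,HX}. All forms are real and have degree $d\ge1$. A form is \emph{indefinite} if it takes both signs on $\T_n$.

\begin{definition}
For a substitution set $L$, let $\SLS^{(m)}(F)=\{F(AX):A\in L^m\}$. A form $G$ is \emph{trivially negative} if $G(b)<0$. Let $N_L(F)$ be the least $m\ge1$ for which $\SLS^{(m)}(F)$ has a trivially negative member, or $\infty$ if there is none. If $N_L(F)<\infty$, the sequence $\{\SLS^{(m)}(F)\}_{m=1}^\infty$ is \emph{negatively terminating}, and we say that $L$ \emph{refutes} $F$. We call $L$ \emph{complete} if it refutes every indefinite form.
\end{definition}

Thus $L$ refutes $F$ exactly when $F$ is negative at one of the \emph{test points} $Ab$, $A\in L^m$, $m\ge1$.

For $F=\sum_{|\alpha|=d}c_\alpha X^\alpha$ put $\|F\|=\max_\alpha|c_\alpha|\,\alpha_1!\cdots\alpha_n!/d!$, as in \cite{PR}. If $K\subset\T_n$ is compact and $\min_KF<0$, define
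\begin{equation}\label{kappa}
\kappa_K(F)=\frac{d\,\|F\|}{|\min_KF|}\ \ge d,\qquad \kappa(F)=\kappa_{\T_n}(F).
\end{equation}

\begin{lemma}\label{near}
Let $F$ attain a negative minimum over $K$ at $Z$, let $\kappa=\kappa_K(F)$, and let the columns of $A$ lie in $\T_n$. If $\|Ab-Z\|_1<1/\kappa$, then $F(AX)$ is trivially negative. If $\|Ae_j-Z\|_1<1/\kappa$ for all $j$, then every monomial of degree $d$ has a negative coefficient in $F(AX)$.
\end{lemma}

\begin{proof}
Let $f$ be the symmetric $d$-linear form with $f(X,\dots,X)=F(X)$. Its values on unit vectors are the numbers $c_\alpha\alpha_1!\cdots\alpha_n!/d!$, so $|f(Y_1,\dots,Y_d)|\le\|F\|\prod_i\|Y_i\|_1$. If $Y_1,\dots,Y_d\in\T_n$ are at distance less than $1/\kappa$ from $Z$, changing one argument at a time gives
$$|f(Y_1,\dots,Y_d)-F(Z)|<d\|F\|/\kappa=|F(Z)|.$$
Hence $f(Y_1,\dots,Y_d)<0$. For the first claim take all $Y_i=Ab$. For the second, each coefficient of $F(AX)$ is a positive multiple of some $f(Ae_{j_1},\dots,Ae_{j_d})$.
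\end{proof}

\section{Decision of indefinite forms}

Which forms are refuted when $L$ is not convergent? Lemma \ref{mean} says that most of the volume is carried by subsimplexes that are thin in the directions of $V$. The next lemma finds one of them near any prescribed point of $\Pi_L$.

\begin{lemma}\label{locate}
Let $L$ be normalized, $Z\in\Pi_L$ and $0<\delta\le1$. Let $s,t\ge1$ satisfy $n^2\theta_s^t\le\delta^{n+1}$. Then some $A\in L^{st}$ has $\|Ab-Z\|_1\le5\delta$. If $L$ is primitive, all columns of this $A$ are within $6\delta$ of $Z$.
\end{lemma}

\begin{proof}
Call $A\in L^{st}$ good if $n\|AQ\|_{\rm F}^2\le\delta^2$. For such $A$ and all $Y\in\T_n$,
\begin{equation}\label{good}
\|AQY\|_1\le\sqrt n\,\|AQ\|_{\rm F}\|Y\|_2\le\delta .
\end{equation}
By Lemma \ref{mean}, the subsimplexes of the other matrices have total relative volume at most $n(n-1)\theta_s^t/\delta^2<\delta^{n-1}$. The simplex $(1-\delta)Z+\delta\T_n\subset\T_n$ has relative volume $\delta^{n-1}$. So it contains a point $X=AY$ with $A$ good and $Y\in\T_n$. Clearly $\|X-Z\|_1\le2\delta$.

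Since $Qb=0$, we have $Y-b=QY+(I-Q)(Y-b)$. The projection $I-Q$ averages over each block, so by (\ref{mass}) and $Z\in\Pi_L$,
$$\|(I-Q)(Y-b)\|_1=\sum_B\Big|\mu_B(Y)-\frac{|B|}{n}\Big|=\sum_B|\mu_{A(B)}(X-Z)|\le2\delta .$$
With (\ref{good}) this gives $\|X-Ab\|_1\le3\delta$, and so $\|Ab-Z\|_1\le5\delta$. If $L$ is primitive, then $Qe_j=e_j-b$, and (\ref{good}) gives $\|Ae_j-Ab\|_1\le\delta$.
\end{proof}

\begin{theorem}\label{main}
Let $L$ be any normalized substitution set. The closure of its set of test points is $\Pi_L$. For every form $F$, the sequence $\{\SLS^{(m)}(F)\}_{m=1}^\infty$ is negatively terminating if and only if $\min_{\Pi_L}F<0$. In that case, for every $s$ with $\theta_s<1$, and in particular for $s=n-1$,
\begin{equation}\label{bound}
N_L(F)\le s\left\lceil\frac{(n+1)\ln(7\kappa)+2\ln n}{\ln(1/\theta_s)}\right\rceil,\qquad \kappa=\kappa_{\Pi_L}(F).
\end{equation}
\end{theorem}

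\begin{proof}
By (\ref{mass}), all test points lie in $\Pi_L$. They are dense there by Lemmas \ref{mean} and \ref{locate}, and the criterion follows by continuity. For (\ref{bound}), let $Z$ minimize $F$ on $\Pi_L$ and put $\delta=1/(7\kappa)$. The ceiling in (\ref{bound}) is an admissible $t$ in Lemma \ref{locate}, and Lemma \ref{near} applies.
\end{proof}

\begin{corollary}\label{complete}
For a normalized substitution set $L$, the following are equivalent.
\begin{enumerate}
\item[(a)] $L$ is complete.
\item[(b)] $L$ refutes the linear form $F_0=(n-1)(x_2+\cdots+x_n)-x_1$.
\item[(c)] $L$ is primitive.
\item[(d)] For every indefinite $F$, some $\SLS^{(m)}(F)$ contains a form all of whose coefficients are negative.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (d) implies (a), and (a) implies (b). Lemmas \ref{locate} and \ref{near} show that (c) implies (d). If (c) fails, there is a block not containing $1$. Then $x_1\le1-1/n$ on $\Pi_L$, so $F_0=n-1-nx_1\ge0$ there, and (b) fails.
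\end{proof}

Join $i$ and $i'$ whenever both lie in the support of one vertex of the first subdivision. If this graph is connected, then $L$ is primitive by (\ref{rule}) with $j=j'$, and $\theta_1<1$ by (\ref{dirichlet}). This holds for every ordering of the columns. In particular, \emph{every normalized substitution set with a vertex in the interior of $\T_n$ is complete}. In general the blocks are found as follows.

\medskip
\noindent\textbf{Algorithm (Blocks)}\\
Input: a normalized substitution set $L$.\\
Output: the blocks of $L$.\\
step1: Start with the partition of $\{1,\dots,n\}$ into singletons.\\
step2: Look for $A\in L$ and a class $B$ such that the supports of the columns $Ae_j$, $j\in B$, together meet more than one class.\\
step3: If they exist, merge the classes met and go to step2. Otherwise output the partition.

\medskip
Each merge is forced by (\ref{rule}), and the output is invariant, so the algorithm is correct. There are at most $n-1$ merges, so $O(|L|n^3)$ operations suffice. For rational $L$ and $F$, the condition $\min_{\Pi_L}F<0$ is then decidable by Tarski's theorem \cite{Tarski}.

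\section{The number of weighted difference substitutions}

Let $W_n$ be the matrix with $j$-th column $(e_1+\cdots+e_j)/j$. The weighted difference substitutions form the set
$$\W_n=\{PW_n : P\text{ a permutation matrix}\},$$
which corresponds to the barycentric subdivision. How many steps does $\W_n$ need to refute a form?

\begin{theorem}\label{steps}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] For $Z\in\T_n$ and $0<\varepsilon\le1$, there are $m\le10\lceil\log_2(4n/\varepsilon)\rceil$ and $A\in\W_n^m$ such that all columns of $A$ are at distance less than $\varepsilon$ from $Z$.
\item[(b)] If $\min_{\T_n}F<0$, then for some $m\le10\lceil\log_2(4n\kappa(F))\rceil$, a member of $\SLS^{(m)}(F)$ has only negative coefficients. In particular, $N_{\W_n}(F)\le10\lceil\log_2(4n\kappa(F))\rceil$.
\item[(c)] For all $d\ge1$ and $\kappa\ge d$, there is an indefinite form $F$ of degree $d$ with $\kappa(F)=\kappa$ and $N_{\W_n}(F)>\frac13\log_2(n\kappa)-1$.
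\end{enumerate}
\end{theorem}

We do not follow the subsimplexes that contain $Z$ to the end. After a few steps, such a subsimplex is thin in almost all directions, so $Z$ can be moved slightly onto a face of much smaller dimension. We then continue inside that face.

Put $H_k=1+\frac12+\cdots+\frac1k$ and $\varphi_k=(1+\frac1k)H_k-2$. From $H_k\le k$ and $H_k\le1+\ln k$ we get
\begin{equation}\label{phi}
\varphi_{k+1}-\varphi_k=\frac{k+2}{(k+1)^2}-\frac{H_k}{k(k+1)}>0,\qquad \varphi_k\le\ln k .
\end{equation}
We use Horn's inequality \cite[Theorem 3.3.4]{HJ}: the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of square matrices satisfy $\prod_{i\le j}\sigma_i(AA')\le\prod_{i\le j}\sigma_i(A)\sigma_i(A')$.

\begin{lemma}\label{drop}
Let $1\le j<k\le n$ and $m\ge1$, and let $Y\in\T_n$ have at most $k$ nonzero coordinates. Then there are $A\in\W_n^m$ and $Y'\in\T_n$, with at most $j$ nonzero coordinates, such that
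$$\|Y-AY'\|_1\le\sqrt{2k}\,(\varphi_k/j)^{m/2}.$$
\end{lemma}

\begin{proof}
First let $n=k$. The space $V=\one^\perp$ is preserved by $W_k$, and permutations act on it isometrically. The columns $i$ and $i'$ of $W_k$ have inner product $1/\max(i,i')$. Hence $\|W_k\|_{\rm F}^2=H_k$ and $\|W_k\one\|_2^2=\sum_i(2i-1)/i=2k-H_k$, so
$$\sum_i\sigma_i(W_k|_V)^2=H_k-\frac{2k-H_k}{k}=\varphi_k .$$
By Horn's inequality and the inequality of the means, every $A\in\W_k^m$ satisfies
$$\sigma_j(A|_V)^j\le\prod_{i\le j}\sigma_i(A|_V)\le\Big(\prod_{i\le j}\sigma_i(W_k|_V)\Big)^m\le(\varphi_k/j)^{jm/2}.$$

Write $Y=AY_1$ with $A\in\W_k^m$ and $Y_1\in\T_k$. Consider the points $Y'\in\T_k$ for which $Y'-Y_1$ is orthogonal to the first $j-1$ right singular vectors of $A|_V$. They form a nonempty polytope, defined by $Y'\ge0$ and $j$ linear equations. A vertex $Y'$ of this polytope has at most $j$ nonzero coordinates, and
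$$\|Y-AY'\|_1\le\sqrt k\,\sigma_j(A|_V)\|Y_1-Y'\|_2\le\sqrt{2k}\,(\varphi_k/j)^{m/2}.$$

For general $n$, let $\iota:\R^k\to\R^n$ be the inclusion into the first $k$ coordinates. For a $k\times k$ permutation matrix $P'$ we have $\mathrm{diag}(P',I)W_n\iota=\iota P'W_k$. So each $A'\in\W_k^m$ has a lift $A''\in\W_n^m$ with $A''\iota=\iota A'$. Write $Y=P\iota Y_0$ with a permutation matrix $P$, and apply the first case to $Y_0$, obtaining $A'$ and $Y_0'$. Then $A=PA''$ and $Y'=\iota Y_0'$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{steps}]
(a) Let $\Lambda=\lceil\log_2(4n/\varepsilon)\rceil$, $k_0=1$ and $k_i=3^{2^{i-1}}$ for $i\ge1$. Let $r$ be the least index with $k_r\ge n$. Then $n>k_{r-1}\ge3^{r-1}$, so $r\le\Lambda$ and $r\le\sqrt{2n}$.

Put $\nu_1=\nu_2=1$ and $\nu_i=2^{i-3}$ for $i\ge3$. We claim that
\begin{equation}\label{ratio}
\varphi_{k_i}/k_{i-1}\le2^{-\nu_i}.
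\end{equation}
Indeed, $\varphi_3=4/9$, and $\varphi_9/3<4/9$ because $H_9<3$. For $i\ge3$ and $\nu=\nu_i$ we have $k_{i-1}=9^\nu$ and $k_i=81^\nu$. By (\ref{phi}), the ratio is at most $\nu\ln81/9^\nu\le4.5^\nu/9^\nu$, which proves (\ref{ratio}).

Starting from $Z$, apply Lemma \ref{drop} for $i=r,r-1,\dots,1$, each time to the point $Y'$ just obtained, with
$$k=\min(k_i,n),\qquad j=k_{i-1},\qquad m=m_i=\lceil2\Lambda/\nu_i\rceil .$$
By (\ref{phi}) and (\ref{ratio}), each error is at most $\sqrt{2n}\,2^{-\Lambda}$. The last point is a unit vector $e_l$. Let $A_0$ be the product of the matrices in the order obtained. Since normalized matrices do not increase $\|\cdot\|_1$,
$$\|Z-A_0e_l\|_1\le r\sqrt{2n}\,2^{-\Lambda}\le2n\,2^{-\Lambda}\le\varepsilon/2 .$$
Since $\sum_i1/\nu_i\le4$, the number of factors of $A_0$ is at most $8\Lambda+r\le9\Lambda$.

It remains to shrink a subsimplex to this vertex. The function $\psi(X)=\sum_i(i-1)x_i$ satisfies $\psi(W_nX)=\psi(X)/2$, and $\|X-e_1\|_1\le2\psi(X)$ on $\T_n$. So every column of $W_n^\Lambda$ is within $2(n-1)2^{-\Lambda}<\varepsilon/2$ of $e_1$. Take $A=A_0PW_n^\Lambda$, where $P$ is a permutation matrix with $Pe_1=e_l$.

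(b) Apply (a) to a minimum point with $\varepsilon=1/\kappa(F)$, and use Lemma \ref{near}.

(c) Let $F=\kappa(x_1+\cdots+x_n)^d-(\kappa+d)x_1^d$. Then $\|F\|=\kappa$, $F(e_2)>0$ and $\min_{\T_n}F=-d$, so $F$ is indefinite and $\kappa(F)=\kappa$. Suppose that $F(Y)<0$ for $Y=Ab$ with $A\in\W_n^m$. Then $y_1^{-d}<1+d/\kappa\le(1+1/\kappa)^d$, so
$$y_1>1/2,\qquad 1-y_1<1/\kappa .$$
Hardy's inequality \cite[Theorem 326]{HLP} states that $\|W_n^{\tr}X\|_2\le2\|X\|_2$. So $W_n$ has Euclidean operator norm at most $2$, and $y_1\le\|Ab\|_2\le2^m/\sqrt n$. This gives $2^{m+1}>\sqrt n$.

Next, all columns $v$ of $A$, with at most one exception, satisfy $1-v_1\ge2^{-m}$. This is clear for $m=0$. It passes from $A$ to $APW_n$, because for $j\ge2$ the $j$-th new column is the mean of $j$ old columns, of which at least half satisfy the inequality. Hence $1-y_1\ge2^{-m-1}$, and $2^{m+1}>\kappa$. Together, the two estimates give $2^{3(m+1)}>n\kappa$.
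\end{proof}

We compare this with \cite{HS}. If the coefficients of $F$ are at most $M$ in absolute value and $\min_{\T_n}F\le-\lambda<0$, then (b) gives $10\lceil\log_2(4ndM/\lambda)\rceil$ steps. For integral forms, and for the value of $\lambda$ used in \cite{HS}, the bound of \cite[Theorem 2.1(2)]{HS} exceeds $(n-1)\ln(4ndM/\lambda)$. The gain is thus a factor of order $n$. The constant $10$ has not been optimized, and for small $n$ the older bound can be smaller.

\section{Substitutions that are not normalized}

Multiplying the columns of the matrices by positive numbers changes neither the first subdivision nor the zero patterns. Such sets occur in practice, since Yang's original substitutions are not normalized. Can Corollary \ref{complete} be extended to them? The following theorem rules out any algorithmic criterion.

\begin{theorem}\label{undec}
No algorithm decides whether a given substitution set of rational $17\times17$ matrices, not necessarily normalized and of arbitrary cardinality, is complete. Nor does any algorithm decide whether such a set refutes the fixed form $F_1=32x_1-x_2-\cdots-x_{17}$.
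\end{theorem}

Steps 1 and 2 below use standard devices: the matrix encoding of words \cite{Pat,BC}, the passage to stochastic matrices \cite{Tur}, and a restart matrix of rank one \cite{BT}. The additional work is to make the matrices invertible, to complete them to a subdivision, and to turn unbounded products into dense test points.

\begin{proof}
It is undecidable \cite{Post} whether two given morphisms $g,h:\{1,\dots,q\}^*\to\{1,2\}^*$ have a \emph{solution}, that is, a nonempty word $w$ with $g(w)=h(w)$. We construct a set $L$ which is complete if there is a solution, and does not refute the indefinite form $F_1$ otherwise.

\emph{Step 1: encoding.} Let $\alpha$ and $\beta$ be the integers with ternary digits $g(w)$ and $h(w)$. Then $\alpha=\beta$ if and only if $g(w)=h(w)$. Appending a letter $a$ to $w$ changes each of $\alpha,\beta$ by an invertible affine map. So it multiplies the vector
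$$(1,\alpha,\beta,\alpha^2,\alpha\beta,\beta^2,2^{-|w|})^{\tr}$$
by an invertible rational triangular matrix $N_a$. For $w=a_1\cdots a_t$, write $N_w=N_{a_t}\cdots N_{a_1}$, and use the same convention for other matrices. There are rational vectors $u,v$ with
$$v^{\tr}N_wu=1-2^{-|w|}-(\alpha-\beta)^2 .$$
This number is positive exactly for solutions, and $v^{\tr}u=0$. By a rational change of coordinates, we regard $u$ and $v$ as vectors in $\one^\perp\subset\R^8$, and $N_a$ as an $8\times8$ matrix that is invertible on $\one^\perp$ and satisfies $N_a\one=N_a^{\tr}\one=0$.

\emph{Step 2: positive invertible matrices.} Let $J=\one\one^{\tr}/8$. For a rational $\delta$ with $0<\delta<1/(q+2)$, put
$$R_a=J+\delta N_a\ \ (1\le a\le q),\qquad \pi=\one/8+\delta u,\qquad \eta=\one+\delta v,\qquad D=\pi\eta^{\tr}.$$
The matrices $R_1,\dots,R_q$ are invertible and have column sums $1$, and
\begin{equation}\label{value}
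\eta^{\tr}R_w\pi=1+\delta^{|w|+2}\,v^{\tr}N_wu\qquad(w\in\{1,\dots,q\}^*).
\end{equation}
In particular $D^2=D$. So $R_0=(1-\delta)D+\delta I$ is invertible, and $R_0^t=D+\delta^t(I-D)\to D$. For $0\le a\le q$ put
$$c_a=\frac{a+1}{q+2},\qquad S_a=\begin{bmatrix}c_a&c_a+\delta\\1-c_a&1-c_a-\delta\end{bmatrix},\qquad G_a=R_a\otimes S_a .$$
As $\delta\to0$, every $R_a$ tends to $J$, and all columns of $G_a$ tend to one rational point $z_a\in\T_{16}$. By repeated halving we find a $\delta$ such that $\pi$, $\eta$ and all $R_a$ are positive, all $\eta_j\le2$, and all columns of each $G_a$ are within $1/10$ of $z_a$.

\emph{Step 3: the subdivision.} Write $\bar A(Y)=AY/\|AY\|_1$. For $Y,Y'\in\T_{16}$ we have $\|G_a(Y-Y')\|_1\le\|Y-Y'\|_1/10$ and $\|G_aY\|_1\ge9/10$. So $\bar G_a$ has Lipschitz constant at most $2/9$. The simplexes $\bar G_a(\T_{16})$ lie in the interior of $\T_{16}$. They are pairwise disjoint, because $\one^{\tr}\otimes I_2$ maps the nonzero vectors of $G_a\R_+^{16}$ to nonzero vectors of $S_a\R_+^2$, and the intervals $[c_a,c_a+\delta]$ are disjoint.

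Cut $\T_{16}$ by the facet hyperplanes of these simplexes. Triangulate the pieces outside them with rational vertices, and refine barycentrically until all diameters are at most $1$. Let $C_1,\dots,C_l$ be the normalized matrices of the resulting simplexes. Then $l\ge2$, and each $C_i$ has Lipschitz constant at most $1/2$ on $\T_{16}$. The sets
$$L'=\{G_0,\dots,G_q,\ \tfrac13C_1,\ \tfrac12C_2,\dots,\tfrac12C_l\},\qquad L=\{\mathrm{diag}(1,A):A\in L'\}$$
are rational substitution sets, computable from $g$ and $h$. Up to the factor $1/17$, the test points of $L$ are the vectors $(1,A\one)$, where $A$ is a product of members of $L'$.

\emph{Step 4: there is no solution.} Then the numbers (\ref{value}) lie in $(0,1]$. A product of $R_1,\dots,R_q,D$ which involves $D$ has the form $c\,(R_w\pi)(\eta^{\tr}R_{w'})$ with $0<c\le1$. Its column sums are at most $\max_j\eta_j\le2$. A product which does not involve $D$ has column sums $1$. Every product of $R_0,\dots,R_q$ is a convex combination of such products and $I$, so its column sums are at most $2$. The same then holds for products of $G_0,\dots,G_q$.

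In a product $A$ of members of $L'$, the maximal runs of factors $G_a$ are separated by factors with column sums at most $1/2$. So $A$ has column sums at most $2$, and $\|A\one\|_1\le32$. Thus $F_1\ge0$ at every test point.

\emph{Step 5: there is a solution $w$.} By (\ref{value}), $DR_w$ has an eigenvalue greater than $1$. So for large $t$, the matrix $R_0^tR_w$ has spectral radius $\rho>1$, and so does the positive matrix $G=G_0^tG_w$. By Perron's theorem, $\rho^{-j}\|G^j\one\|_1\to\gamma$ for some $\gamma>0$.

Since $\ln2/\ln3$ is irrational, we can choose $(C,k)$ equal to $(C_1,3)$ or $(C_2,2)$ so that $\ln\rho/\ln k$ is irrational. The powers $C^i$ converge uniformly on $\T_{16}$ to a fixed point $z$. Given $\tau>0$, Kronecker's theorem provides integers $i,j\to\infty$ with $\gamma\rho^jk^{-i}\to\tau$. Along this sequence,
$$(C/k)^iG^j\one\to\tau z .$$
Let $\Omega$ be the closure of the set of vectors $A\one$, where $A$ runs over the products of members of $L'$. It contains the ray $\R_+z$, and it is mapped into itself by $L'$. So it contains every ray $\R_+Az$. For $A\in(L')^m$, the sets $\bar A(\T_{16})$ cover $\T_{16}$ and have diameters at most $2^{1-m}$. These rays are therefore dense, and $\Omega=\R_+^{16}$.

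By continuity and homogeneity, an indefinite form is negative at some point $(1,Y)$ with $Y\in\R_+^{16}$. It is then negative at a test point, and $L$ is complete.
\end{proof}

\section{Examples}

\textbf{Example 1.} Let $n\ge3$, and let $L$ consist of the $n$ matrices obtained from $I$ by replacing one column with $b$, the columns being taken in any order. The edge $e_1e_2$ is never cut, so $L$ is not convergent. For $n=3$ this is the subdivision of \cite[Fig.~4(a)]{HX}, which fails to certify a positive definite form \cite[Theorem 4.2]{HX}. Here $\Gamma_1=(1-\frac1n)I+bb^{\tr}$ and $\theta_1=1-\frac1n$. By Theorem \ref{main}, every indefinite form is nevertheless refuted within
$$n\big\lceil(n+1)\ln(7\kappa(F))+2\ln n\big\rceil$$
steps.

\medskip
\textbf{Example 2.} Let $n=3$ and $u=(e_1+e_2)/2$. The set $\{[e_1,u,e_3],[u,e_2,e_3]\}$ has the blocks $\{1,2\}$ and $\{3\}$. It refutes exactly the forms that are negative somewhere on the segment $x_3=1/3$ of $\T_3$. The set $\{[e_3,e_1,u],[e_3,u,e_2]\}$ has the same two triangles. Now $u$ gives $1\sim2$, and then (\ref{rule}) gives $3\sim1$. So the second set is complete.

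\medskip
\textbf{Example 3.} Let $n=3$, and let $L$ consist of the three matrices obtained from $I$ by replacing one column with $\one$. The triangles and zero patterns are those of Example 1, but $L$ is not normalized. Each matrix adds one coordinate to the other two, and so preserves the three triangle inequalities. Hence the indefinite form $x_2+x_3-x_1$ is never refuted.

\medskip
\textbf{Example 4.} Theorem 2.2 of \cite{HX} asserts that $L$ is convergent whenever no edge of $\T_n$ is an edge of a subsimplex. This needs a correction, and it has not been used above. Take
$$A=\Big[e_1,\ \frac{2e_2+e_3}{3},\ \frac{e_2+2e_3}{3}\Big],$$
and bisect the two remaining triangles of $\T_3$ at the midpoints of $e_1e_2$ and $e_1e_3$. The edge condition holds. But $A$ fixes both $e_1$ and $(e_2+e_3)/2$, so $L$ is not convergent.

The edge condition does, however, put a vertex of the subdivision inside every edge of $\T_n$. So every normalized $L$ that satisfies it is primitive, and is complete by Corollary \ref{complete}.

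\end{document}
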